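# Disjoint non-negative solutions of large random linear systems: From no redundancy to perfect packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $N$ Gaussian random linear equations in $\alpha N$ unknowns acquires non-negative solutions when $\alpha$ passes a critical value $\alpha_c\ge 2$. We ask how many such solutions can be found that have no variable in common. Each needs at least $N$ variables, so their number is at most $\lfloor\alpha\rfloor$. For the ensemble of Landmann and Engel, with positive means, fixed parameters and $N\to\infty$, we prove that this bound is attained with probability tending to one once $\alpha$ exceeds a finite constant. In particular, for every sufficiently large fixed $k$, exactly $kN$ variables can be divided into $k$ square systems that all have positive solutions. Earlier arguments guarantee at most about half as many disjoint solutions. We also prove that in an interval above $\alpha_c$ any two solutions share a variable, and that the onset of perfect packing lies between $\exp(\alpha_c/C)$ and $\exp(\alpha_c^{C})$ for a universal constant $C$.

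## I. Introduction

When the unknowns of a linear system are abundances, concentrations or fluxes, only non-negative solutions are meaningful. In models of resource competition, for example, a solution describes a community of species that exactly consumes a given supply [1]. If the coefficients are random and the system is large, such solutions appear at a sharp value $\alpha_c$ of the ratio $\alpha$ of unknowns to equations. For symmetric distributions this goes back to Wendel [2]. Landmann and Engel determined the critical line of a Gaussian ensemble with non-zero means [3].

In [4] the same authors characterized the solvable phase by the least number of variables whose deletion destroys all solutions. This is a covering problem, since the deleted set has to meet the support of every solution. Here we study the corresponding packing problem: how many solutions have pairwise disjoint supports? We call this number the *redundancy* of the system. In ecological terms it counts the separate communities, drawn from one pool of species, that can each do the whole job.

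Both quantities are known in discrete geometry. The measure of [4] is the Tukey depth of a point in a point cloud, and the redundancy is its Tverberg depth [5]. A partition of $k(d+1)$ points of $\mathbb R^d$ into $k$ simplices containing a given point is called a Birch partition [6,7]. Tverberg's theorem [8] gives a partition with *some* common point, but here the point is prescribed by the right-hand side of the equations.

We know of two lower bounds that apply to a prescribed point in high dimension. Removing simplices greedily shows that the Tverberg depth is at least the Tukey depth divided by the dimension [5,9]. Partitioning the points at random, as done by Soberón [10] and by De Loera and Hogan [11], gives about $\alpha/\alpha_c$ solutions in our setting. The Tukey depth is at most half the number of points and $\alpha_c\geq2$, so neither bound goes beyond about $\alpha/2$.

We show that for large $\alpha$ the answer is exactly $\lfloor\alpha\rfloor$, with no variable to spare when $\alpha$ is an integer. The partition is built in rounds of decreasing size, each correcting the error of the previous one. This scheme follows the algorithm of Kim and Roche for the binary perceptron [12]. Our use of Šidák's inequality together with Gaussian concentration is borrowed from discrepancy theory [13,14]. The upper bounds rest on Gordon's inequality [15,16], and one of them is a variant of the Garnaev–Gluskin estimate for random kernels [17].

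Section II defines the model and states the results, and Section III translates them into geometry. Section IV treats the critical line and the shape of the solutions above it. Section V deals with the regime of small redundancy, and Section VI constructs the perfect packing. Section VII lists what remains open.

## II. Problem and notation

### A. The ensemble

We consider the system

$$\hat a^T\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

of $N$ equations in $S=\lfloor\alpha N\rfloor$ unknowns. All entries of $\hat a$ and $\mathbf b$ are independent and Gaussian. Those of $\hat a$ have mean $A$ and variance $\sigma^2$, and those of $\mathbf b$ have mean $B$ and variance $\gamma^2/N$. The parameters $A,B,\sigma>0$, $\gamma\ge0$ and $\alpha$ are fixed, and "w.h.p." means with probability tending to one as $N\to\infty$. We put

$$\theta=\frac{\gamma A}{\sigma B},$$

which is $1/\lambda$ in the notation of [4]. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $C$ denotes universal constants.

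Let $Dt$ be the standard Gaussian measure, and let $H(\kappa)$, $J(\kappa)$, $I(\kappa)$ be the integrals $\int_\kappa^\infty Dt\,(t-\kappa)^i$ for $i=0,1,2$. They satisfy $I=H-\kappa J$. The critical line of [3,4] can be written as

$$\alpha_c=\frac1{H(\kappa_c)},\qquad \kappa_cH(\kappa_c)=\theta^2J(\kappa_c), \tag{2}$$

and we take this as the definition of $\alpha_c$.

Up to a common factor, $H,J,I$ are the moments $\int_0^\infty s^ie^{-\kappa s-s^2/2}ds$. Hence $J/H$ and $I/J$ decrease with $\kappa$, and (2) has a unique root $\kappa_c\ge0$. At this root $\theta^2=\kappa_c(\kappa_c+I/J)$ and $I/J\le\sqrt{\pi/2}$. Therefore $\theta-1\le\kappa_c\le\theta$, and

$$\max\{2,\,1/H(\theta-1)\}\le\alpha_c\le 1/H(\theta). \tag{3}$$

### B. Redundancy

Let $R$ be the largest number of solutions of (1) with pairwise disjoint supports. Almost surely $\mathbf b$ is not in the span of any $N-1$ rows of $\hat a$, so $R\le\lfloor\alpha\rfloor$.

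**Theorem 1.** *There is a universal $C$ such that, for every fixed $\alpha$ with $\lfloor\alpha\rfloor\ge\exp(\alpha_c^C)$, w.h.p.*

$$R=\lfloor\alpha\rfloor .$$

*This includes integer values of $\alpha$.*

The restriction to large $\alpha$ cannot be dropped.

**Theorem 2.**

*(a) For every $\theta$ there is $\alpha_1>\alpha_c$ such that $R=1$ w.h.p. whenever $\alpha_c<\alpha\le\alpha_1$. For $\gamma=0$, where $\alpha_c=2$, one may take $\alpha_1=2.1$.*

*(b) For every $\alpha>\alpha_c$, w.h.p. $R\le C\,(\alpha/\alpha_c)\log(4\alpha)$.*

Let $k_0$ be the least integer such that $R=k$ w.h.p. at every integer $\alpha=k\ge k_0$. Part (a) and monotonicity in $\alpha$ give $k_0>\alpha_c$. Part (b) and Theorem 1 then give, after enlarging $C$,

$$\exp(\alpha_c/C)\le k_0\le\exp(\alpha_c^{C}). \tag{4}$$

## III. Birch partitions

Condition on $\mathbf b$ and put $d=N-1$. Project the rows $\mathbf a_\mu$ of $\hat a$ onto $\mathbf b^\perp\cong\mathbb R^d$ and divide by $\sigma$. This gives independent Gaussian points $p_\mu$ with identity covariance and a common mean $v$.

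The vector $v$ is the projection of $(A/\sigma)\mathbf 1$, and hence also of $-\frac{A}{\sigma B}(\mathbf b-B\mathbf 1)$. The length of $\mathbf b-B\mathbf 1$ tends to $\gamma$, and its component along $\mathbf b$ tends to zero. Thus $|v|\to\theta$ in probability.

The component of $\mathbf a_\mu$ along $\mathbf b$ has mean $(A+o(1))\sqrt N$ and variance $\sigma^2$, so w.h.p. it is positive for all $\mu$. On this event a non-zero $x\ge0$ is a positive multiple of a solution of (1) if and only if

$$\sum_\mu x_\mu p_\mu=0. \tag{5}$$

For $S=kN$, Theorem 1 therefore says that the points $p_\mu$ have a Birch partition for the origin. We prove a more flexible statement, in which each group has its own target.

**Theorem 3.** *There is a universal $C$ with the following property. Fix $V\ge1$ and an integer $k\ge\exp\exp(CV^2)$. Let $p_1,\dots,p_{kd}\in\mathbb R^d$ be independent Gaussian points with identity covariance and mean $v$, where $|v|\le V$. Let $c_1,\dots,c_k$ be non-zero deterministic vectors. Then the points can be partitioned into $k$ bases such that $c_j$ has strictly positive coordinates in the $j$-th basis, with probability tending to one as $d\to\infty$, uniformly in $v$ and the $c_j$.*

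To deduce Theorem 1, take $k=\lfloor\alpha\rfloor$ and $V=\theta+1$. By (3), $V^2\le C\log\alpha_c$. Condition on $p_{kd+1},\dots,p_{kd+k}$ and use the targets $c_j=-p_{kd+j}$. The $j$-th basis together with $p_{kd+j}$ then supports a solution of (5).

## IV. The critical line and the spread of solutions

We measure how evenly a non-zero $x\ge0$ is spread over the variables by

$$\eta(x)=\frac{\sum_\mu x_\mu}{\sqrt S\,|x|}\in(0,1].$$

The values available to solutions are restricted by the functions

$$\psi(\eta)=\inf_{\kappa\in\mathbb R}\Big[\kappa\eta+\sqrt{I(\kappa)}\Big],\qquad 
\Phi_\alpha(\eta)=\psi(\eta)-\sqrt{1/\alpha+\theta^2\eta^2}. \tag{6}$$

On $[0,1]$ the function $\Phi_\alpha$ is upper semicontinuous and strictly concave, with $\Phi_\alpha(0)<0$. The set $\{\Phi_\alpha\ge0\}$ is therefore empty or a closed interval $[\eta_-,\eta_+]$ with $\eta_->0$.

The function $\sqrt I$ is convex, being the $L^2$ norm of $(t-\kappa)_+$, and its derivative is $-J/\sqrt I$. Hence

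$$\psi(\eta)=\frac{H(\kappa)}{\sqrt{I(\kappa)}}\quad\text{at}\quad\eta=\frac{J(\kappa)}{\sqrt{I(\kappa)}}, \tag{7}$$

and $\kappa$ is a supergradient of $\psi$ at this point.

Let $\eta_c$ correspond to $\kappa_c$. Equation (2) gives $\psi(\eta_c)^2-\theta^2\eta_c^2=1/\alpha_c$. So $\Phi_{\alpha_c}$ vanishes at $\eta_c$, where it has the supergradient $\kappa_c-\theta^2J/H=0$. By strict concavity it is negative everywhere else. The intervals $[\eta_-,\eta_+]$ are thus non-empty for $\alpha>\alpha_c$ and shrink to $\{\eta_c\}$ as $\alpha\downarrow\alpha_c$.

**Lemma 4.** *Let $\alpha>\alpha_c$ and $\epsilon>0$. W.h.p. (5) has a non-zero solution $x\ge0$, and every such solution satisfies $\eta_--\epsilon<\eta(x)<\eta_++\epsilon$.*

*Proof.* This is a standard application of Gordon's inequality [15], in the following form [16]. Let $X,Y$ be compact, let $\chi$ be continuous, and let the matrix $G$ and the vectors $g,h$ be independent and standard Gaussian. Then

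$$\Pr\Big(\min_{x\in X}\max_{y\in Y}\,[y^TGx+\chi(x,y)]<1\Big)\le2\Pr\Big(\min_{x\in X}\max_{y\in Y}\,[\,|x|\,g\cdot y+|y|\,h\cdot x+\chi(x,y)]\le1\Big).$$

Let $G$ have columns $p_\mu-v$, let $Y$ be the unit sphere, and put $\chi=\sqrt S\,\eta(x)\,v\cdot y$. Let $X$ consist of the unit vectors $x\geq 0$ with $\eta(x)\notin(\eta_--\epsilon,\eta_++\epsilon)$. The min–max on the left is $\min_X|\sum_\mu x_\mu p_\mu|$. The one on the right is

$$\min_{x\in X}\Big[\,|g+\sqrt S\,\eta(x)v|+h\cdot x\Big].$$

The first term equals $\sqrt S\,\big(\sqrt{1/\alpha+\theta^2\eta^2}+o(1)\big)$, uniformly in $\eta$. For each fixed $\kappa$,

$$-h\cdot x\le\kappa\sum_\mu x_\mu+|(-h-\kappa\mathbf 1)_+|=\sqrt S\,\Big(\kappa\eta+\sqrt{I(\kappa)}+o(1)\Big).$$

By compactness, finitely many values of $\kappa$ show that the minimum is w.h.p. at least a positive multiple of $\sqrt S$. So $X$ contains no solution.

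For existence, exchange the roles: minimize over unit vectors $y$ and maximize over all unit vectors $x\ge0$. In the comparison process choose $x\propto(h-\kappa_c\mathbf 1)_+$. This bounds the min–max from below by $\sqrt S\,(\Phi_\alpha(\eta_c)+o(1))$, and $\Phi_\alpha(\eta_c)>0$. Hence w.h.p. every $y\ne0$ has $y\cdot p_\mu>0$ for some $\mu$. By Farkas' lemma the origin is then in the convex hull of the points. ∎

## V. The regime of small redundancy

A sum of disjoint solutions is again a solution, and it is more widely spread than its terms. If $x^1,\dots,x^R$ are disjoint solutions of (5) of unit length, then

$$\eta(x^1+\dots+x^R)=\frac1{\sqrt R}\sum_j\eta(x^j).$$

Apply Lemma 4 to the terms and to the sum. Since $R$ is an integer, a sufficiently small $\epsilon$ gives

$$1\le R\le(\eta_+/\eta_-)^2\qquad\text{w.h.p.} \tag{8}$$

*Proof of Theorem 2.* The ratio $\eta_+/\eta_-$ tends to one as $\alpha\downarrow\alpha_c$, which proves the first claim of (a). For $\theta=0$ we have $\eta_c^2=1/\pi$, and (7) gives:

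| $\kappa$ | $\eta^2$ | $\psi^2$ |
|---|---|---|
| $0.365$ | $0.2190\ldots$ | $0.4753\ldots$ |
| $-0.385$ | $0.4333\ldots$ | $0.4751\ldots$ |

Both values of $\psi^2$ are below $1/2.1=0.4761\ldots$. At $\alpha=2.1$ we therefore have $(\eta_+/\eta_-)^2<0.434/0.219<2$.

For (b), first take $\kappa=\sqrt{2\log(4\alpha)}$ in (6). Then $I(\kappa)\le H(\kappa)\le1/(4\alpha)$, and $\Phi_\alpha(\eta_-)\ge0$ yields

$$\eta_-^2\ge\frac1{8\alpha\log(4\alpha)}.$$

If $\theta\ge2$, take next $\kappa=\theta-1/\theta$. Using $I(\kappa)\le 2H(\kappa)/\kappa^2$, Gaussian tail bounds and (3), we get

$$\eta_+^2\le\theta^2I(\theta-1/\theta)\le CH(\theta)\le C/\alpha_c.$$

If $\theta<2$, the bound $\eta_+^2\le C/\alpha_c$ follows from $\eta_+\le1$ and (3). Now use (8). ∎

## VI. The regime of perfect packing

We now prove Theorem 3. All $k$ groups are filled simultaneously, and each round supplies about half of the points still missing. New points receive much smaller weights than old ones, so the old weights can compensate for most of the noise that the new points bring. Noise in the directions not yet spanned is cancelled by sorting a small fraction of the points among the groups. This is where $k$ has to be large.

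When only boundedly many points remain, they complete all groups with a small but fixed probability. To obtain probability tending to one, we run the construction many times on the same points and show that the final attempts are asymptotically independent.

### A. Good states

Put

$$\zeta=\epsilon_0\,\frac{J(V)}{V+5},\qquad \tau=\mathbb E\max_{j\le k}t_j,\qquad\delta=\frac1\tau .$$

Here the $t_j$ are independent standard Gaussians, and $\epsilon_0<1$ is a universal constant fixed after Lemma 5. The letter $K$ denotes quantities bounded by a universal power of $1/\zeta$. In particular $V\le K$, and $K$ never depends on $k$.

We will need finitely many conditions of the form $\delta\le1/K$. They all hold for $k\ge\exp\exp(CV^2)$, because $\log(1/\zeta)=O(V^2)$ and $\tau\sim\sqrt{2\log k}$.

The *state* of a group consists of linearly independent points $p_\nu$, weights $x_\nu>0$, and a target $c$, which is a positive multiple of $c_j$. We use the following notation.

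- $Q$ is the orthogonal complement of the points, and $P$ is the projector onto $Q$.
- $\rho=c-\sum_\nu x_\nu p_\nu$ is the residual, and $r=P\rho=Pc$.
- $u_\nu\in Q^\perp$ is the dual basis, so $u_\nu\cdot y$ is the coefficient of $p_\nu$ in a vector $y\in Q^\perp$.
- The age $\ell_\nu$ is the number of rounds completed after the round in which $p_\nu$ arrived.

The levels are $n_0=d$ and $n_{\ell+1}=\lceil n_\ell/2\rceil$. At level $n$ we put $\vartheta_\nu=n|u_\nu|^2/x_\nu^2$, which measures how easily noise can make $x_\nu$ negative. The state is *good at level $n$* if

$$0.9n\le\dim Q\le n,\qquad|\rho|=\zeta n,\qquad|r|\ge\zeta^3n,\qquad\Theta:=\sum_\nu2^{\ell_\nu}\vartheta_\nu^2\le\delta n. \tag{9}$$

The empty state, with its target scaled to length $\zeta d$, is good at level $d$.

Errors in the box

$$\mathcal B=\{y\in Q^\perp:\ |u_\nu\cdot y|\le x_\nu/2\text{ for all }\nu\}$$

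can be removed by changing each weight by at most half of its value.

**Lemma 5.** *There is a universal $C_1$ such that, for a good state and any centered Gaussian vector $Z\in Q^\perp$ with covariance at most $n$ times the identity,*

$$\Pr(Z\in\mathcal B)\ge e^{-C_1\delta n},\qquad\Pr\Big(\operatorname{dist}(Z,\mathcal B)>\sqrt{8C_1\delta}\;n\Big)\le e^{-C_1\delta n}.$$

*Proof.* By Šidák's inequality [18], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The variance of $u_\nu\cdot Z$ is at most $\vartheta_\nu x_\nu^2$, and $-\log\Pr(|t|\le s)\le Cs^{-4}$ for all $s>0$. With (9) this gives the first bound.

For a standard Gaussian vector $Z_0$ and a closed set $\mathcal D$, one has $\Pr(Z_0\in\mathcal D)\Pr(\operatorname{dist}(Z_0,\mathcal D)\ge s)\le e^{-s^2/4}$ [19]. Write $Z$ as the image of $Z_0$ under a linear map of norm at most $\sqrt n$. Let $\mathcal D$ be the preimage of $\mathcal B$ and take $s^2=8C_1\delta n$. ∎

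We fix $C_2=3+\sqrt{8C_1}$ and $\epsilon_0=1/(50C_2)$.

### B. One round

Suppose that all groups are good at level $n$, and let $n'=\lceil n/2\rceil$. We omit the group index where possible.

*Step 1: steering.* Each group receives $m_1=\dim Q-n'$ new points, allocated without looking at them. They form the columns of $M_1=v\mathbf 1^T+G_1$. Let $\Pi$ be the projector onto $U=\operatorname{span}(\rho,r,v,Pv)$. The points receive as weights the shortest vector $w\in[\zeta,1]^{m_1}$ with

$$\Pi M_1w=\rho. \tag{10}$$

Since $PU\subset U$, the projectors $P$ and $\Pi$ commute. Thus $P^\circ=P(1-\Pi)$ is a projector, of rank at least $\dim Q-2$. Define

$$g=(1-\Pi)G_1w,\qquad\xi=Pg=P^\circ G_1w,\qquad\hat\xi=\xi/|\xi|.$$

The residual is now $\rho-M_1w=-g$.

*Step 2: sorting.* Apply the Gram–Schmidt process to the vectors $-\hat\xi_1,\dots,-\hat\xi_k$ of the $k$ groups, obtaining $e_1,\dots,e_k$. Take $k\lfloor\delta n\rfloor$ new points, and give each point $p$ to the group $j$ that maximizes $e_j\cdot(p-v)$. A group thus receives $m_2$ points, the columns of $M_2$. They all get the weight

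$$\omega=\frac{|\xi|}{\tau m_2}.$$

*Step 3: compensating.* Let $y$ be the point of the old box $\mathcal B$ nearest to the current residual. Add $u_\nu\cdot y$ to each old weight, which subtracts $y$ from the residual. Finally, multiply the target and all weights by a common factor so that the residual has length $\zeta n'$.

If (10) has no solution, we continue with $w=\mathbf 1$, so that the distributional statements below need no conditioning. The round *fails* if this happens, if a step is undefined, or if some resulting state is not good at level $n'$.

**Lemma 6.** *A round fails with probability $O(1/n)$, where the constant depends only on $k$ and $V$.*

*Proof.* We may assume that $n$ is large, so that $0.39n\le m_1\le0.5n$. Each estimate below holds with probability $1-O(1/n)$, and we take a union bound over the groups.

**(i) The weights exist.** The convex set $\Pi M_1[\zeta,1]^{m_1}\subset U$ has the support function

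$$e\mapsto\sum_\mu\big[(e\cdot p_\mu)_+-\zeta\,(e\cdot p_\mu)_-\big].$$

For a unit vector $e\in U$, each term has mean at least $J(V)-\zeta(V+1)\ge4\zeta$. The Lipschitz constant of the function is at most $\sum_\mu|\Pi p_\mu|\le(V+3)m_1$, and $\dim U\le4$. Chebyshev's inequality on a finite net shows that the function is at least $3\zeta m_1\ge\zeta n$ on the unit sphere of $U$. So the set contains $\rho$.

The vector $w$ depends only on $\Pi M_1$. Given the vectors $w$ of all groups, the vectors $\xi$ and $g-\xi$ of all groups are therefore independent centered Gaussians. The covariance of $\xi$ is $|w|^2P^\circ$, and that of $g-\xi$ is at most $|w|^2(1-P)$. In particular $\mathbb E(\hat\xi_i\cdot\hat\xi_j)^2=O(1/n)$ for $i\ne j$, and

$$|e_j+\hat\xi_j|\le\delta,\qquad0.9\sqrt n\le|\xi|/|w|\le1.1\sqrt n .$$

**(ii) The sorted points.** The $e_j$ are orthonormal. Hence the group labels assigned in Step 2 are independent, uniform, and independent of Step 1. It follows that $0.9\delta n\le m_2\le1.1\delta n$ and $\zeta/2\le\omega\le1$.

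Form $G_2$ from $M_2-v\mathbf 1^T$ by replacing the components of each column along $e_1,\dots,e_k$ with fresh standard Gaussians. Given the labels, $G_2$ is standard Gaussian and independent of Step 1. Thus $G=(G_1,G_2)$ is standard Gaussian as well.

Given Step 1 and the labels, the columns of $M_2-v\mathbf 1^T-G_2$ in group $j$ are independent and identically distributed in $\operatorname{span}(e_1,\dots,e_k)$. By symmetry their mean is

$$\tau e_j-\frac\tau{k-1}\sum_{i\ne j}e_i ,$$

which lies within $\tau\delta+\tau/\sqrt{k-1}\le2$ of $-\tau\hat\xi$.

A standard Gaussian conditioned on a convex set has covariance at most the identity [20]. These columns therefore have covariance at most twice the identity. The law of their coordinates in the basis $e_i$ depends only on $k$ and $j$. Chebyshev's inequality for the empirical covariance shows that the matrix of centered columns has norm at most $2\sqrt{m_2}$. Altogether,

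$$M_2=G_2-\tau\hat\xi\,\mathbf 1^T+F,\qquad\|F\|\le(V+4)\sqrt{m_2}. \tag{11}$$

For $\delta\le1/K$ this implies $\|F\|\le0.1\sqrt n$ and $|F\mathbf 1|\le\sqrt\delta\,n$.

**(iii) The residual becomes small.** By (11) and the choice of $\omega$, the residual after Step 2 is

$$Z-\omega PG_2\mathbf 1-\omega F\mathbf 1,\qquad Z=-(g-\xi)-\omega(1-P)G_2\mathbf 1 .$$

Condition on the labels and on the vectors $w$ and $\xi$ of all groups. Then $Z$ is a centered Gaussian in $Q^\perp$, with covariance at most $|w|^2+\omega^2m_2\le n$ times the identity. Also $|PG_2\mathbf 1|\le2\sqrt\delta\,n$. By Lemma 5, the new residual before rescaling satisfies

$$|\rho'|\le C_2\sqrt\delta\,n. \tag{12}$$

**(iv) The new points are well conditioned.** Put $M=(M_1,M_2)$ and $\tilde M=G+(v\mathbf 1^T,F)$. For $z=(z_1,z_2)\in\mathbb R^{m_1+m_2}$, define

$$s=\frac{\mathbf 1\cdot z_2}{\omega m_2},\qquad\tilde z=(z_1-sw,\;z_2).$$

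We have $PM_1w=r+\xi$ and $\tau\hat\xi\,\mathbf 1^Tz_2=s\xi$. The large term in (11) therefore cancels, leaving

$$PMz=s\,r+P\tilde M\tilde z. \tag{13}$$

The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [21]. In an orthonormal basis of the range of $P^\circ$, the matrix $P^\circ G$ has at least $0.89n$ rows and at most $0.51n$ columns. Hence $s_{\min}(P^\circ G)\ge0.2\sqrt n$, and similarly $\|PG\|\le2\sqrt n$. Since $P^\circ v=0$,

$$s_{\min}(P^\circ\tilde M)\ge0.1\sqrt n,\qquad\|P\tilde M\|\le(V+3)\sqrt n .$$

Let $z_0\in\mathbb R$ and $\Delta=|z_0r-PMz|$. Applying $P^\circ$ to (13) removes $r$ and gives the first of the following bounds. The second then follows from (13) itself:

$$|\tilde z|\le10\Delta/\sqrt n,\qquad|z_0-s|\,|r|\le K\Delta. \tag{14}$$

Take first $z_0=0$. Since $|r|\ge\zeta^3n$, we get $|z|\le|\tilde z|+|s||w|\le K\Delta/\sqrt n$. Thus

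$$s_{\min}(PM)\ge\sqrt n/K. \tag{15}$$

In particular the points of the group remain independent, and $\dim Q'=n'-m_2\ge0.9n'$.

Take next $z_0=1$. The minimum of $\Delta$ over $z$ is then $|r'|$, before rescaling. If $s\le1/2$, the second bound in (14) gives $\Delta\ge n/K$. If $s>1/2$, then $|\tilde z|\ge|z_2|\ge\omega\sqrt{m_2}/2$, and the first bound gives $\Delta\ge\zeta\sqrt\delta\,n/50$. For $\delta\le1/K$ we conclude from (12) that

$$|r'|\ge\zeta\sqrt\delta\,n/50\ge\zeta^2|\rho'| .$$

After rescaling, the first three conditions in (9) therefore hold at level $n'$.

**(v) The weights remain safe.** By (12) the rescaling factor $f$ is at least $1/(K\sqrt\delta)$. The dual vectors of the new points are the columns of $W=PM(M^TPM)^{-1}$, and $\|W\|\le K/\sqrt n$ by (15). Their weights are at least $f\zeta/2$. Hence $\vartheta'_\nu\le K\delta$ for each new point.

An old point has weight at least $fx_\nu/2$, and its dual vector becomes $u_\nu'=u_\nu-WM^Tu_\nu$. Since $u_\nu\perp\xi$, we have $M^Tu_\nu=\tilde M^Tu_\nu$. Thus

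$$|u'_\nu|\le K\big(|u_\nu|+|G^Tu_\nu|/\sqrt n\big).$$

Given the labels, each variable $|G^Tu_\nu|^4/(n^2|u_\nu|^4)$ has mean at most $0.3$ and variance $O(1/n)$. The same is true of any fixed convex combination of these variables. By Chebyshev's inequality, the combination with coefficients proportional to $2^{\ell_\nu}\vartheta_\nu^2$ is at most one. Summing over old and new points gives

$$\Theta'\le K\delta^2(\Theta+n)\le\delta n'$$

for $\delta\le1/K$. ∎

### C. Different runs become orthogonal

After a successful round, the number of unused points is $\sum_j\dim Q_j'=kn'-k\lfloor\delta n\rfloor$, which is not random. We may therefore assign a fixed block of indices to each step of each round.

In Step 1 we arrange the block on a circle and cut it into $k$ consecutive arcs of the required lengths, starting at a uniformly random position. A *run* is the sequence of rounds obtained in this way. Different runs use the same points and independent starting positions, and a run is abandoned when a round fails.

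**Lemma 7.** *Choose one group in each of two runs. Let $P_\ell$ and $\bar P_\ell$ be their projectors at level $n_\ell$, set to zero if the run has been abandoned. As long as $n_\ell$ exceeds a constant depending only on $k$ and $V$,*

$$\mathbb E\operatorname{tr}(P_\ell\bar P_\ell)\le3^{-\ell}d.$$

*Proof.* Condition on all earlier rounds, and suppose that both runs have reached level $n$. Let $P^+$ be the projector of a group after Step 1, and let $q=\dim Q$. We first show that

$$\mathbb EP^+\le\frac{n'}{q-1}\,P\le0.56\,P. \tag{16}$$

Choose a unit vector $e\in Q$ such that $Pv$ is a multiple of $e$. The law of $P^+$ is invariant under orthogonal maps of $Q$ that fix $e$. So $\mathbb EP^+=\beta_0ee^T+\beta_1(P-ee^T)$, and taking the trace gives $\beta_1\le n'/(q-1)$.

Let $h=M_1^Te$, and let $\Gamma$ consist of the other $q-1$ rows of $PM_1$ in an orthonormal basis of $Q$ containing $e$. Then

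$$e^TP^+e=\min_z\big[(1-h\cdot z)^2+|\Gamma z|^2\big]=\frac1{1+h^T(\Gamma^T\Gamma)^{-1}h}.$$

The matrix $\Gamma$ is standard Gaussian and independent of $h$. The average over $\Gamma$ is therefore a decreasing function of $|h|$. The length $|h|$ is stochastically smallest when $Pv=0$, and in that case $\beta_0=n'/q$ by symmetry. This proves (16).

The arcs of our two groups intersect with probability at most $1/(0.39k)\le0.01$. If they are disjoint, $P^+$ and $\bar P^+$ are independent, and (16) applies to each. In every case the projectors only decrease during the round. The expected trace is thus multiplied by at most $0.56^2+0.01<1/3$. ∎

### D. The last points

*Proof of Theorem 3.* Fix large integers $n_*$, $T$ and $L$. Perform $T$ runs, and stop them at the first level $n=n_\ell\le2n_*$. Then $n>n_*$.

By Lemma 6, each run is abandoned with probability at most $C'/n_*$, where $C'=C'(k,V)$. By Markov's inequality, at least $T/2$ runs survive except with probability $2C'/n_*$. We condition on everything so far. At most $kn$ points remain, and they are independent of all runs.

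In each surviving run, deal out the remaining points in order of their indices, $q=\dim Q$ to each group. Let $M$ be the matrix of points that a group receives, and put $w=(PM)^{-1}r$. The group now holds a basis almost surely. The coordinates of its target are $w$ on the new points and

$$x_\nu+u_\nu\cdot(\rho-Mw)$$

on the others. They are all positive if

$$w\in(\tfrac12,1)^q\qquad\text{and}\qquad|u_\nu\cdot(\rho-Mw)|\le x_\nu/2\ \text{ for all }\nu. \tag{17}$$

For a given run, let $\mathcal E$ be the event that (17) holds in every group, with the second condition required only for points of age less than $L$.

**(i) Each run has a fixed chance.** The probability of the first condition in (17) is a positive, lower semicontinuous function of $(r,Pv)$ for $r\ne0$. We have $q\le2n_*$, $\zeta^3n\le|r|\le\zeta n$ and $|Pv|\le V$. By compactness this probability is bounded below independently of $d$.

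Suppose that the first condition holds, and condition on $PM$. Then $(1-P)(\rho-Mw)$ is an isotropic Gaussian in $Q^\perp$. Its variance per coordinate is $|w|^2\in[n/5,n]$, and its mean $y_0$ satisfies $|y_0|\le(V+1)n$. Averaging the density at $y$ and $-y$ shows that the shift by $y_0$ multiplies the measure of a symmetric set by at least $e^{-|y_0|^2/(2|w|^2)}$. By Lemma 5, the vector lies in $\mathcal B$ with probability at least $e^{-Kn}$.

Different groups of one run receive different points. Hence $\Pr(\mathcal E)\ge p_*>0$, where $p_*$ depends only on $n_*$, $k$ and $V$.

**(ii) The runs are asymptotically independent.** Let $Q_{\ell-L}$ be the space $Q$ of a group $L$ rounds before the end. It contains the final space $Q$. It also contains the final $u_\nu$ for every point of age less than $L$, because these vectors are orthogonal to all points of age at least $L$. So $\mathcal E$ depends on each remaining point only through its projection onto the space $Q_{\ell-L}$ of the group receiving it.

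These spaces have dimension at most $2^{L+1}n_*$. Since $2^\ell\ge d/n$, Lemma 7 gives for groups in different runs

$$\mathbb E\operatorname{tr}(P_{\ell-L}\bar P_{\ell-L})\le3^Ld\,(n/d)^{\log_23}\longrightarrow0\qquad(d\to\infty).$$

In orthonormal coordinates, the relevant projections form a Gaussian vector of bounded dimension. Its covariance has an identity block for each surviving run, and the entries between different runs tend to zero in probability. Its law therefore approaches the product of the laws for the single runs in total variation.

If at least $T/2$ runs survive, the probability that $\mathcal E$ fails in all of them is thus at most $(1-p_*)^{T/2}+o(1)$.

**(iii) Old points do not interfere.** If $w\in(\frac12,1)^q$, then

$$|u_\nu\cdot(\rho-Mw)|\le n|u_\nu|+\sqrt n\,|M^Tu_\nu|.$$

The right-hand side has fourth moment at most $Kn^4|u_\nu|^4$. By Markov's inequality and (9), the probability that it exceeds $x_\nu/2$ for some point of age at least $L$ in a given group is at most

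$$Kn^2\sum_{\ell_\nu\ge L}\vartheta_\nu^2\le Kn^32^{-L}.$$

Combining these estimates, we obtain

$$\limsup_{d\to\infty}\Pr(\text{no run gives the required partition})\le\frac{2C'}{n_*}+(1-p_*)^{T/2}+KkTn_*^3\,2^{-L}.$$

All bounds are uniform in $v$ and the targets. Let first $L\to\infty$, then $T\to\infty$, and finally $n_*\to\infty$. This proves Theorem 3, and with it Theorem 1. ∎

## VII. Conclusion

Counting disjoint solutions reveals two different regimes inside the solvable phase of the Gaussian system (1). Just above the critical line all solutions have nearly the same spread, and this forces any two of them to overlap. Far above it the only obstruction left is that a solution needs $N$ variables. The redundancy then equals $\lfloor\alpha\rfloor$ and no longer depends on the parameters of the ensemble. By (3) and (4), the onset of this regime grows doubly exponentially in $1/\lambda^2$ as $\lambda\to0$, whereas $\alpha_c$ grows only exponentially.

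We have not determined $R$ between the two regimes, and the constant in Theorem 1 is very large. For $\gamma=0$, Wendel's formula [2] gives $(k/2)^{kN+o(N)}$ for the expected number of Birch partitions of the $kN$ projected points. Theorem 2 excludes $k=2$, but this count leaves open whether perfect packing already occurs at $k=3$.

## References

[1] M. Tikhonov and R. Monasson, Phys. Rev. Lett. **118**, 048103 (2017).

[2] J. G. Wendel, Math. Scand. **11**, 109 (1962).

[3] S. Landmann and A. Engel, Physica A **552**, 122544 (2020).

[4] S. Landmann and A. Engel, *Large systems of random linear equations with non-negative solutions: Characterizing the solvable and unsolvable phase*, arXiv:2002.12595.

[5] P. Schnider, *Enclosing depth and other depth measures*, arXiv:2103.08421.

[6] B. J. Birch, Proc. Cambridge Philos. Soc. **55**, 289 (1959).

[7] S. Hell, *On the number of Birch partitions*, arXiv:math/0612823.

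[8] H. Tverberg, J. London Math. Soc. **41**, 123 (1966).

[9] D. Rolnick and P. Soberón, *Algorithms for Tverberg's theorem via centerpoint theorems*, arXiv:1601.03083.

[10] P. Soberón, Combin. Probab. Comput. **27**, 427 (2018).

[11] J. A. De Loera and T. A. Hogan, *Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data*, arXiv:1907.09698.

[12] J. H. Kim and J. R. Roche, J. Comput. System Sci. **56**, 223 (1998).

[13] A. Giannopoulos, Studia Math. **122**, 225 (1997).

[14] T. Rothvoss, SIAM J. Comput. **46**, 224 (2017).

[15] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317** (Springer, 1988), p. 84.

[16] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, Proc. 28th Conference on Learning Theory (2015).

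[17] A. Yu. Garnaev and E. D. Gluskin, Soviet Math. Dokl. **30**, 200 (1984).

[18] Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967).

[19] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).

[20] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[21] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), Theorem II.13.
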